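# Unscreened conditioning and proper agnostic learning of stabilizer states in odd-prime dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Schubr's theorem that stabilizer states on $n$ qudits of odd-prime dimension $p$ can be learned properly and agnostically from mixed inputs. The learner repeats one step: sample a Weyl operator, measure it once, and condition all later copies on the observed eigenvalue. It never tests whether a sampled operator is useful, so the correlation estimates, uncertainty relation and capture argument of stabilizer bootstrapping are not needed. The analysis bounds the input below by a single pure vector and shows, by one averaging argument, that conditioning contracts a potential. Under the overlap promise $F\ge\tau$, one run returns an optimal stabilizer state with probability at least $\exp(-O(\log^2(2/\tau)))$. The copy count is independent of $p$ and improves from $O_{\tau,\delta}(n\log^2(n+1)+\varepsilon^{-2})$ to $O_{\tau,\delta}(n+\varepsilon^{-2})$.

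**Keywords.** Stabilizer states; agnostic tomography; mixed states; postselection.

**Mathematics Subject Classification (2020).** 81P45, 68Q12.

## 1 Introduction and results

Our main result is that conditioning on every sampled Weyl operator, with no screening, already finds the stabilizer state closest to a mixed input. This gives a simpler algorithm and a simpler proof for the main theorem of Schubr [1].

Let $\mathcal S_{p,n}$ be the set of pure stabilizer states in $(\mathbb C^p)^{\otimes n}$. For a density operator $\rho$ put

$$F=F_{\rm stab}(\rho)=\max_{s\in\mathcal S_{p,n}}\langle s|\rho|s\rangle .$$

**Theorem 1.1 (Proper learner with linear copy count).** *Let $p$ be an odd prime, $n\ge1$, $\tau\in(0,1]$ and $\varepsilon,\delta\in(0,1)$. Write $L=\log(2/\tau)$ and $d=\log(2/\delta)$. There is an algorithm that takes independent copies of any $\rho$ with $F\ge\tau$ and, with probability at least $1-\delta$, outputs the tableau of a pure stabilizer state whose overlap with $\rho$ is at least $F-\varepsilon$. Every execution uses at most*

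$$\exp(O(L^2))\,\big[\,nd+\varepsilon^{-2}d^2\,\big] \tag{1}$$

*copies of $\rho$. Its gate count and classical time are at most $\exp(O(L^2))\,\mathrm{poly}(n,p,\varepsilon^{-1},d)$. All implied constants and the degree of the polynomial are absolute.*

This contains [1, Theorem 1.1], which has $n\log^2(n+1)d$ in place of $nd$. Our estimates also recover the escape bound [1, Theorem 1.2] with the same constants, although the learner does not use it.

**Theorem 1.2 (Mixed-input escape).** *Let $B_\rho$ be the law of Section 2, with weight $b=0$ when $p\equiv1\pmod 4$. If $S$ is the label space of an optimal stabilizer state and $T$ is a proper subspace of $S$, then*

$$B_\rho(S\setminus T)\ge\frac{p-1}{4p}\,F^{r},\qquad r=\begin{cases}6,&p\equiv3\pmod4,\\4,&p\equiv1\pmod4.\end{cases}$$

**Prior work.** Chen, Gong, Ye and Zhang [2] introduced stabilizer bootstrapping and solved the problem for mixed qubit inputs. They built on an anticoncentration estimate of Grewal, Iyer, Kretschmer and Liang [3]. Briët and Castro-Silva [4] gave a streamlined classical version of bootstrapping. Qi, Xu, Feng and Li [5] treated pure inputs in odd-prime dimension. Schubr [1] treated mixed inputs and made the copy count independent of $p$.

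The learners in [1, 2, 4, 5] share one scheme. They estimate the correlation of each sampled label with the input. An uncertainty relation shows that the highly correlated labels commute, and a rank argument shows that the retained samples span most of them. Then either that span identifies the target, or an escape bound supplies a weakly correlated label on which to condition.

Bittel et al. [6] make untested updates in a different way, by a random walk on measurement bases. Their agnostic guarantee is for qubits with $F>\sqrt{2/3}$.

*Table 1: Proper learners. Copy counts are at fixed promise, accuracy and confidence.*

| Source | Input / dimension | Promise | Copies | Screens labels |
|---|---|---|---|---|
| Chen et al. [2] | Mixed / $2$ | Any $\tau>0$ | $O(n)$ | Yes |
| Qi et al. [5] | Pure / odd $p$ | Any $\tau>0$ | $O_p(n\log n)$ | Yes |
| Bittel et al. [6] | Mixed / $2$ | $\tau>\sqrt{2/3}$ | $O(n)$ | No |
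| Schubr [1] | Mixed / odd $p$ | Any $\tau>0$ | $O(n\log^2(n+1))$ | Yes |
| Theorem 1.1 | Mixed / odd $p$ | Any $\tau>0$ | $O(n)$ | No |

**The simplification.** Two observations replace that scheme.

First, if $s$ is optimal, then $\rho$ dominates a multiple of the projector onto $\rho|s\rangle$. This gives a pointwise lower bound on the sampling law (Lemma 4.1). It takes the place of the auxiliary overlap law, the mixed local inequality, its block lift and the quotient convolution in [1, Sections 2–4].

Second, that pointwise bound shows that an untested sample shrinks a potential by the factor $5/6$ with probability $\Omega(\tau^7)$ (Lemma 5.1). The same potential bounds the chance of losing the target. So only the first $O(L)$ rounds need luck, and the later risks form a geometric series. This removes the spectral thresholds, histograms, capture lemma and Lagrangian completion of [1, Sections 5–6].

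**Operation model and parameters.** As in [1], we allow independent input copies, exact Clifford gates, coherent measurements of Weyl eigenspaces and finite-field arithmetic, each at cost $\mathrm{poly}(n,p)$. We round $\tau,\varepsilon,\delta$ down to powers of two. This affects only absolute constants and makes every counter computable by rational arithmetic. Logarithms are natural unless a base is shown.

## 2 Weyl conventions and the conditioning round

Let $D=p^n$ and $\omega=e^{2\pi i/p}$. For $x,y,z\in\mathbb F_p^n$ let $Z^x|y\rangle=\omega^{x\cdot y}|y\rangle$ and $X^z|y\rangle=|y+z\rangle$. For labels $u=(x,z)$ and $u'=(x',z')$ put

$$W_u=\omega^{-x\cdot z/2}Z^xX^z,\qquad [u,u']=x\cdot z'-z\cdot x',$$

with exponents in $\mathbb F_p$. Then $W_uW_{u'}=\omega^{[u,u']/2}W_{u+u'}$. The symbol $\mathbb E_x$ denotes a uniform average, and $x^\perp=\{z:x\cdot z=0\}$.

We use two standard facts of the stabilizer formalism [7].

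- The joint eigenspaces of $j$ commuting Weyl operators with independent labels have dimension $p^{n-j}$. We call their projectors *code projectors*. For $j=n$ they are the stabilizer states, and the labels and eigenvalues form a tableau.
- The stabilizer states are the images of $|0\rangle$ under Clifford unitaries. These unitaries include Fourier gates, quadratic phases and invertible linear substitutions. Each Clifford $C$ satisfies $CW_uC^\dagger=\omega^{[u,u_0]}W_{Au}$ for a fixed label $u_0$ and a linear map $A$ preserving $[\cdot,\cdot]$.

**The sampler.** We use the weighted measurement of [8], in the form given in [1]. Fix $a,b\in\mathbb F_p$ with $1+a^2+b^2=0$. They exist because $a^2$ and $-1-b^2$ each take $(p+1)/2$ values. A zero weight is allowed. The operators

$$R_u=W_u\otimes W_{au}\otimes W_{bu}$$

satisfy $R_uR_{u'}=R_{u+u'}$. Measuring them for $2n$ basis labels therefore gives an outcome $Y\in\mathbb F_p^{2n}$, on whose eigenspace each $R_u$ acts as $\omega^{[u,Y]}$. Let $B_\sigma$ be the law of $Y-Y'$, where $Y$ and $Y'$ are independent outcomes on $\sigma^{\otimes3}$.

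**One round.** Let $P$ be a code projector with $\operatorname{Tr}(P\rho)>0$. To prepare $\sigma=P\rho P/\operatorname{Tr}(P\rho)$, measure the generators of $P$ coherently on fresh copies of $\rho$ until one copy shows the required eigenvalues. A round has two steps.

1. Draw $u\sim B_\sigma$, using six copies of $\sigma$.
2. Measure $W_u$ on a seventh copy, and replace $P$ by $EP$, where $E$ is the observed eigenprojector.

A *run* starts from $P=I$, performs rounds until $P$ has rank one, and outputs that stabilizer state.

The update is well defined. If $W_c$ is a generator of $P$, then $\sigma^{\otimes3}$ lies in one eigenspace of $R_c$. Hence $[c,Y]=[c,Y']$, and $W_u$ commutes with $W_c$. Since $E$ was observed, $EP$ is a code projector with $\operatorname{Tr}(EP\rho)>0$. If $u$ is in the span of the stored labels, then $EP=P$. Otherwise we store $u$ and its eigenvalue.

**Coordinates.** Conjugating $\sigma$ by a Clifford $C$ sends the outcome $Y$ to $A(Y-(1+a+b)u_0)$. The shift cancels in $Y-Y'$, so $u$ becomes $Au$ and $E$ becomes $CEC^\dagger$. Thus the sampler and the whole run are Clifford covariant. For the analysis, we fix an optimal stabilizer state and assume that it is $|0\rangle$.

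## 3 A pure lower bound and its mass on lines

Define an unnormalized vector and two functions on $\mathbb F_p^n$ by

$$|\psi\rangle=\rho|0\rangle/F,\qquad \psi(z)=\langle z|\psi\rangle,\qquad \mu(z)=\langle z|\rho|z\rangle/F .$$

Cauchy–Schwarz gives $|\langle\xi|\rho|0\rangle|^2\le F\langle\xi|\rho|\xi\rangle$ for every vector $\xi$. In operator form,

$$\rho\succeq F|\psi\rangle\langle\psi| . \tag{2}$$

Since $F$ is the optimum, (2) implies $|\langle t|\psi\rangle|\le1$ for every stabilizer state $t$. Put

$$h(z)=\psi(z)\psi(az)\psi(bz),\qquad g(z)=|h(z)|^2 .$$

We write $g(U)$ and $\mu(U)$ for sums over a set $U$. Then

$$0\le g\le|\psi|^2\le\mu\le1,\qquad g(0)=\mu(0)=1,\qquad \mu(\mathbb F_p^n)=1/F. \tag{3}$$

The next lemma is the single-qudit design estimate used by Qi et al. [5], applied to $\psi$.

**Lemma 3.1 (Line bound).** *For every $z\ne0$, we have $\sum_{m\in\mathbb F_p}|\psi(mz)|^2\le(p+1)/2$.*

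*Proof.* Call the sum $\Lambda$. For $\alpha,\beta\in\mathbb F_p$ let

$$G(\alpha,\beta)=\sum_m\psi(mz)\,\omega^{\alpha m^2+\beta m}.$$

The vector $p^{-1/2}\sum_m\omega^{-\alpha m^2-\beta m}|mz\rangle$ is a stabilizer state, so $|G|^2\le p$. Since $p$ is odd, the values $m+m'$ and $m^2+m'^2$ determine the unordered pair $\{m,m'\}$. Averaging over $\alpha,\beta$ therefore gives

$$\mathbb E|G|^2=\Lambda,\qquad \mathbb E|G|^4=2\Lambda^2-\sum_m|\psi(mz)|^4\ge2\Lambda^2-\Lambda .$$

Hence $2\Lambda^2-\Lambda\le p\Lambda$. □

For a subspace $U\le\mathbb F_p^n$ define

$$f_U(x)=\sum_{z\in U}g(z)\,\omega^{-x\cdot z}.$$

Character orthogonality, (3) and Lemma 3.1 give, for every $z\in U\setminus\{0\}$,

$$\mathbb E_xf_U(x)=1,\qquad \mathbb E_x\big[f_U(x)\mathbf 1_{x\cdot z=0}\big]=\frac1p\sum_mg(mz)\le\frac{p+1}{2p}\le\frac23 . \tag{4}$$

## 4 A pointwise sampling bound and mixed-input escape

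For a subspace $U$, let $P_U=\sum_{z\in U}|z\rangle\langle z|$. This is a code projector with $\operatorname{Tr}(P_U\rho)=F\mu(U)\ge F$. Write $\rho_U$ for the corresponding conditional state.

**Lemma 4.1 (Pointwise bound).** *For every subspace $U$ and every $x\in\mathbb F_p^n$,*

$$B_{\rho_U}(x,0)\ge\frac{|f_U(x)|^2}{D\,\mu(U)^{6}} .$$

*Proof.* For $y\in\mathbb F_p^n$ consider the unit vector

$$|\phi_y\rangle=D^{-1/2}\sum_z\omega^{y\cdot z}|z,az,bz\rangle .$$

Each $R_{(x',0)}$ fixes it, because $1+a^2+b^2=0$. Each $R_{(0,z')}$ multiplies it by $\omega^{-y\cdot z'}$. So it lies in the eigenspace with outcome $Y=(y,0)$.

By (2), $\rho_U\succeq P_U|\psi\rangle\langle\psi|P_U/\mu(U)$. An inequality between positive operators passes to tensor powers, so

$$\Pr[Y=(y,0)]\ge\langle\phi_y|\rho_U^{\otimes3}|\phi_y\rangle\ge\frac{|H(y)|^2}{D\,\mu(U)^3},\qquad H(y)=\sum_{z\in U}h(z)\,\omega^{-y\cdot z}.$$

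Sum over the outcome pairs $Y=(y+x,0)$ and $Y'=(y,0)$. Cauchy–Schwarz and character orthogonality give

$$D\,\mu(U)^6B_{\rho_U}(x,0)\ge\mathbb E_y\big|H(y+x)\overline{H(y)}\big|^2\ge\big|\mathbb E_yH(y+x)\overline{H(y)}\big|^2=|f_U(x)|^2 .\qquad\square$$

*Proof of Theorem 1.2.* Here $S=\{(x,0):x\in\mathbb F_p^n\}$. Choose $z\ne0$ with $x\cdot z=0$ for all $(x,0)\in T$, and take $U=\mathbb F_p^n$. By (4), $\mathbb E_x[f_U(x)\mathbf 1_{x\cdot z\ne0}]\ge(p-1)/(2p)$. Lemma 4.1 and Cauchy–Schwarz give

$$B_\rho(S\setminus T)\ge F^6\,\mathbb E_x\big[|f_U(x)|^2\mathbf 1_{x\cdot z\ne0}\big]\ge F^6\Big(\frac{p-1}{2p}\Big)^2\frac p{p-1}=\frac{p-1}{4p}F^6 .$$

If $p\equiv1\pmod4$, then $-1$ is a square and we take $b=0$. The measurement then ignores the third register, and $h(z)=\psi(z)\psi(az)$. Deleting that register in the proof of Lemma 4.1 changes the exponent $6$ to $4$. □

## 5 Contraction under unscreened conditioning

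Assume now that $F\ge\tau$, and consider a round that starts at $P_U$. We say that it *selects* $x$ if it draws the label $(x,0)$ and observes the eigenvalue $1$. The new projector is then $P_{U\cap x^\perp}$. The eigenvalue $1$ of $Z^x$ has probability at least $\langle0|\rho_U|0\rangle=1/\mu(U)$. By Lemma 4.1,

$$\Pr[\text{the round selects }x]\ge\frac{|f_U(x)|^2}{D\,\mu(U)^7}. \tag{5}$$

Define the potential

$$\Phi(U)=g(U)\,\mu(U\setminus\{0\}).$$

It cannot increase when $U$ shrinks, and (3) gives $\mu(U)-1\le\Phi(U)\le\tau^{-2}$. Call $x$ *productive* if

$$U\cap x^\perp\ne U\quad\text{and}\quad\Phi(U\cap x^\perp)\le\tfrac56\Phi(U).$$

A round is productive if it selects a productive $x$.

The factor $g(U)$ in the potential has a simple purpose. If $f_U$ were nonnegative, (4) and Markov's inequality would give constant $f_U$-weight to those $x$ that remove a sixth of $\mu(U\setminus\{0\})$. In general $f_U$ is complex. But its real part can be negative only when $x$ removes half of $g(U)$, and the potential counts that as progress too.

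**Lemma 5.1 (One-round contraction).** *Let $U\ne\{0\}$. A round that starts at $P_U$ is productive with probability at least $\theta=\tau^7/25$. It selects no vector with probability at most $7\Phi(U)$.*

*Proof.* Write $f=f_U$. Since $\mathbb E_x|f|^2\ge|\mathbb E_xf|^2=1$, summing (5) bounds the probability of selecting no vector by

$$1-\mu(U)^{-7}\le7(\mu(U)-1)\le7\Phi(U).$$

For the first claim, let $\nu$ be the probability law on $U\setminus\{0\}$ proportional to $\mu$. If $\mu$ vanishes on that set, let $\nu$ be uniform on it. Put $w(x)=\nu(x^\perp)$. Averaging (4) over $z\sim\nu$ gives

$$\mathbb E_x\Big[\big(\tfrac56-w(x)\big)\operatorname{Re}f(x)\Big]\ge\frac56-\frac23=\frac16 . \tag{6}$$

Suppose that $x$ is not productive. Then $w(x)>5/6$ and $g(U\cap x^\perp)>\frac56g(U)$. Indeed, if either inequality failed, $U\cap x^\perp$ would be a proper subspace of $U$, and one factor of $\Phi$ would fall to at most $5/6$ of its value. The second inequality gives

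$$\operatorname{Re}f(x)\ge g(U\cap x^\perp)-g(U\setminus x^\perp)>0 .$$

So $x$ contributes negatively to (6). Discard these terms and use $|\frac56-w|\le\frac56$ on the rest. This yields

$$\mathbb E_x\big[|f(x)|\,\mathbf 1_{x\text{ productive}}\big]\ge\tfrac15 .$$

By Cauchy–Schwarz, $\mathbb E_x[|f(x)|^2\mathbf 1_{x\text{ productive}}]\ge1/25$. Now sum (5) over productive $x$ and use $\mu(U)\le1/\tau$. □

## 6 A capped learner with linear copy count

Let $K$ be the least integer with $(6/5)^K\ge84/(\theta\tau^2)$, and set

$$q=\frac{\theta^K}4,\qquad M=\Big\lceil\frac{7n}{\tau\theta q}\Big\rceil .$$

Then $K=O(L)$, $1/q\le\exp(O(L^2))$ and $M\le\exp(O(L^2))\,n$. A *capped run* is a run that is abandoned if it asks for more than $M$ copies of $\rho$, counting rejected copies.

**Proposition 6.1 (Success of one run).** *A capped run outputs the fixed optimal state with probability at least $q$.*

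*Proof.* First ignore the cap. Say that the run is *on track* as long as every completed round has selected a vector. Its projector is then some $P_U$. After $k$ productive rounds,

$$\dim U\le n-k,\qquad\Phi(U)\le\tau^{-2}(5/6)^k .$$

A run that stops on track has $U=\{0\}$, so it outputs $|0\rangle$.

Let $T_k$ count the rounds begun on track after exactly $k$ productive rounds. By Lemma 5.1, each such round is the last one with conditional probability at least $\theta$. Hence $\mathbb ET_k\le1/\theta$, and this also holds conditionally on any history preceding those rounds. Since $T_k=0$ for $k\ge n$, the expected number of rounds begun on track is at most $n/\theta$. In particular, the run almost surely stops or leaves the track.

With probability at least $\theta^K$, the first $K$ rounds are all productive (or all rounds are, if the run stops sooner). Given this event, Lemma 5.1 bounds the probability of ever leaving the track by

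$$\sum_{k\ge K}\frac1\theta\cdot7\tau^{-2}(5/6)^k=\frac{42}{\theta\tau^2}(5/6)^K\le\frac12 .$$

So the run stops on track with probability at least $\theta^K/2=2q$.

On track, a copy of $\rho$ is accepted with probability $\operatorname{Tr}(P_U\rho)\ge\tau$. A round begun on track therefore uses at most $7/\tau$ copies in conditional expectation. All such rounds together use at most $7n/(\tau\theta)\le qM$ copies in expectation. By Markov's inequality, they use more than $M$ with probability at most $q$. The capped run thus succeeds with probability at least $2q-q=q$. □

*Proof of Theorem 1.1.* Set

$$N=\big\lceil q^{-1}\log_2(2/\delta)\big\rceil,\qquad v=2\varepsilon^{-2}\big\lceil\log_2(4N/\delta)\big\rceil .$$

Perform $N$ independent capped runs. For each output, measure its generators on $v$ fresh copies of $\rho$, and record the fraction of copies on which all eigenvalues match. Return an output with the largest fraction. If there is no output, return any fixed stabilizer state.

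By Proposition 6.1, the optimal state is missing from the outputs with probability at most $e^{-qN}\le\delta/2$. Each recorded fraction is a mean of $v$ independent Bernoulli variables whose expectation is that candidate's overlap with $\rho$. By Hoeffding's inequality [11], its error exceeds $\varepsilon/2$ with probability at most $2e^{-v\varepsilon^2/2}\le\delta/(2N)$. So with probability at least $1-\delta$, the optimal state is listed and every estimate is within $\varepsilon/2$. The returned state then has overlap at least $F-\varepsilon$.

Every execution uses at most $N(M+v)$ copies. Since $N\le\exp(O(L^2))\,d$ and $v=O(\varepsilon^{-2}(L^2+d))$, this proves (1). None of these counters depends on $p$.

Conditioning or validating one copy takes at most $n$ Weyl measurements. Each round adds $2n+1$ Weyl measurements and one Gaussian elimination, and there are fewer rounds than copies. The weights $a,b$ are found once, by trying at most $p^2$ pairs. This proves the bound on gates and classical time. □

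**Corollary 6.2 (No promise).** *For arbitrary $\rho$, the conclusions of Theorem 1.1 hold with $L=\log(2/\varepsilon)$.*

*Proof.* Run the learner with $\tau=\varepsilon$. Its resource bounds hold for every input. If $F\ge\varepsilon$, Theorem 1.1 applies. Otherwise every stabilizer state is an acceptable answer. □

## 7 Scope and attribution

The proof uses no lemma from an earlier learning paper. Its outside inputs are the two stabilizer facts in Section 2 and the inequalities of Cauchy–Schwarz, Markov and Hoeffding. The dependence on $1/\tau$ remains quasipolynomial, and we have not optimized the constant in the exponent.

Several ideas are inherited. Raising the overlap by conditioning, then repeating and validating, is due to Chen et al. [2]. The weighted measurement comes from Allcock et al. [8], with related constructions in [9, 10]. Conditioning on an observed eigenvalue, which avoids a factor $p$, is taken from Schubr [1], as is the statement of Theorem 1.2. Comparing the optimizer with neighbouring stabilizer states goes back to Grewal et al. [3], and the moment estimate of Lemma 3.1 was used for that purpose by Qi et al. [5]. Inequality (2) is a standard fact about positive matrices.

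The contribution here is the use of (2) to obtain the pointwise bound of Lemma 4.1, the potential and sign argument of Lemma 5.1, and the resulting learner without screening.
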